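# A Sharp Lower Bound for Classifying Participants from Individual Regression Summaries under Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Slama, Slaoui, Le Du and Perret classify participants by reducing each individual kernel regression to one number and applying k-means. We determine how far this scheme can be improved by changing the summary or the clustering rule. There are $N$ participants with $n$ items each, and responses are missing with a probability depending on their value. The group regression functions differ from the population regression function (the reference) by multiples of one unknown, uniformly small, periodic Sobolev function. The rest of the model is known, and the noise is regular with a Gaussian component. For a polynomial range of separations we identify a critical number $q_n^*$. Among all measurable individual summaries, followed by any rule of VC dimension $o(\min(q_n^*,N))$, we find the exact limit of the minimax misclassification rate. It is attained by one score, a kernel estimate of the squared distance to the reference. In particular, two groups of equal size cannot be classified better than by chance. The critical order is sharp: k-means on $q\gg q_n^*$ random linear scores is consistent, provided $q^2=o(N)$ and $q$ does not exceed the effective dimension.

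**Keywords** kernel regression, missing data, cluster analysis, minimax lower bound, VC dimension.

**AMS 2010 subject classifications** 62G08, 62H30, 62C20.

## 1. Introduction

Slama et al. [11] study handwriting reaction times with a recursive kernel regression estimator weighted by a response-dependent propensity score. In dimension $d$, they obtain a weighted integrated squared error of order $n^{-4/(d+4)}$. They then compute one mean squared error per participant and apply k-means to these numbers. The resulting clusters are interpreted in terms of distance from a reference behavior.

One could try to improve this classification with a better estimator, several summaries per participant, or more flexible clusters. Our purpose is to bound all these improvements at once. The difficulty is that one real number can encode a whole sample, so a summary need not lose any information.

Regression curves can be clustered by comparing the full estimates [15], and mixtures can be clustered after random linear projection [3]. The closest lower bounds concern testing. Szabó et al. [12] limit the number of bits in each summary. Vuursteen et al. [16] allow real summaries, under a moment condition and a Hölder condition on their combination, and obtain rates up to logarithms. A competition between norm statistics and shared random directions already appears in these two works. Arbitrary embeddings followed by half-spaces are studied for concept classes in [2, 9].

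We allow arbitrary measurable summaries, with shared randomness, and restrict only the VC dimension of the final rule. In the local model described below, we obtain the exact limiting risk when this dimension is small compared with $N$ and with a critical number $q_n^*$ (Theorem 1). We then show that the order of $q_n^*$ is sharp when there are enough participants (Theorem 2). We know of no earlier result of this kind for unrestricted summaries.

The main step is Proposition 3, which shows that a rule of small complexity sees only the average law of a participant over a Gaussian prior. The weights and the least favorable prior are adapted from minimax testing [5, 7].

### Presentation of the method

The participants are independent. Participant $l\in\{1,\dots,N\}$ has an unobserved label $z_l\in\{1,\dots,G\}$, where $G\ge2$ and $\mathbb P[z_l=a]=\alpha_a>0$. Given $z_l=a$, the participant's *record* consists of $n$ independent copies of $(X,\delta,Y)$, where $X$ has density $f$ on $[0,1]^d$ and

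$$T=p_0(X)+t_a\theta(X)+\varepsilon,\qquad \mathbb P[\delta=1\mid X,T]=\psi(T),\qquad Y=\delta T. \tag{1}$$

The numbers $t_a$ are distinct and satisfy $\sum_a\alpha_at_a=0$. Thus the reference $p_0$ is the population regression function, and $t_a$ is the degree of variation of group $a$. Any two groups with regression functions $p_1,p_2$ have this form, with $\theta=p_1-p_2$, $t_1=\alpha_2$ and $t_2=-\alpha_1$.

Only $\theta$ and the labels are unknown. This strengthens the lower bound, but it means that our upper bounds are not adaptive.

**Definition 1**
A *summary procedure of complexity $v\ge2$* consists of:

1. a measurable map $S$ from records to some $\mathbb R^q$, which may depend on the known quantities and on a random seed independent of the data;
2. a fixed countable family $\mathcal H$ of measurable maps $h:\mathbb R^q\to\{1,\dots,G\}$, such that the sets $\{h=a\}$ form a class of VC dimension at most $v$;
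3. a choice $\widehat h\in\mathcal H$, which may use all the data.

Participant $l$, whose vector of scores is $S_l$, is assigned to cluster $\widehat h(S_l)$.

We call a rule *affine* if it selects the largest of $G$ affine functions, with ties going to the smallest index. This includes k-means. Rational coefficients give the same partitions of finite sets, so countability is no restriction. Each cell is an intersection of $G-1$ half-spaces, so $v\le C_Gq$ by [1]. When $q=1$ the cells are intervals and we may take $v=2$.

Scores learned from other participants' records, such as principal components, fall outside Definition 1.

## 2. Notations and assumptions

We write $\|\cdot\|$ for the norm of $L^2([0,1]^d)$ and for operator norms. The functions $e_j(x)=\cos(2\pi j\cdot x)+\sin(2\pi j\cdot x)$, $j\in\mathbb Z^d$, form an orthonormal basis, and $\theta_j=\int\theta e_j$. Fix $s,L>0$. For a separation $\rho=\rho_n$, let

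$$|\theta|_s^2=\sum_j(2\pi|j|)^{2s}\theta_j^2,\qquad \Theta=\Big\{\theta:\ |\theta|_s\le L,\ \ \|\theta\|\ge\rho,\ \ \|\theta\|_\infty\le\frac1{\log n}\Big\}.$$

The risk of a procedure is

$$\mathcal R=\sup_{\theta\in\Theta}\ \mathbb E\Big[\min_{\varsigma}\frac1N\#\{l:\widehat h(S_l)\ne\varsigma(z_l)\}\Big],$$

where $\varsigma$ ranges over the permutations of $\{1,\dots,G\}$.

Let $\omega_d$ be the volume of the unit ball. Define a cutoff $R$ and an effective dimension $M\asymp\rho^{-d/s}$ by

$$(2\pi R)^{2s}=\frac{4s+d}{d}\,\frac{L^2}{\rho^2},\qquad M=\omega_dR^d.$$

**Assumptions:**

$(A_1)$ The functions $f$ and $p_0$ are continuous on $[0,1]^d$, $f>0$, and $\psi:\mathbb R\to(0,1]$ is measurable.

$(A_2)$ The noise is centered and independent of $X$. It is the sum of a $\mathcal N(0,\sigma^2)$ variable, $\sigma>0$, and an independent variable $\varepsilon'$. Its density $\varphi$ is such that $(\log\varphi)''$ and $(\log\varphi)'''$ are bounded.

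$(A_3)$ As $n\to\infty$, we have $N\to\infty$ and $n^{c}\le M\le n^{1-c}$ for some $c>0$.

Gaussian and centered ex-Gaussian noises satisfy $(A_2)$. The quantities $f,p_0,\psi,\varphi,\alpha_a,t_a$ do not vary with $n$, and constants $C$ may depend on them and on $s,d,L$.

Let $r_\mu$ be the density of $(\delta,Y)$ when $T=\mu+\varepsilon$. It equals $\psi(y)\varphi(y-\mu)$ at $(1,y)$, and has an atom of mass $1-\mathbb E\psi(\mu+\varepsilon)$ at $(0,0)$. Put $\ell_\mu=\partial_\mu\log r_\mu$ and

$$J(\mu)=\mathbb E_\mu\ell_\mu^2,\qquad w(x)=f(x)J(p_0(x)),\qquad D=\int w^{-2}.$$

Our results are expressed through

$$q_n^*=\frac{M}{n\rho^2},\qquad u_n=n\rho^2\sqrt{\frac{2s+d}{(4s+d)DM}},\qquad \mathcal B(u)=1-\int_{\mathbb R}\max_a\alpha_a\gamma(z-ut_a^2)\,dz,$$

where $\gamma$ is the standard normal density.

Thus $\mathcal B(u)$ is the Bayes error for the laws $\mathcal N(ut_a^2,1)$. It is continuous in $u$. It is non-increasing, because $u$ can be reduced by rescaling the observation and adding noise. Its extreme values are

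$$\mathcal B(0)=1-\max_a\alpha_a,\qquad \mathcal B(\infty)=\sum_{a<a':\ t_a=-t_{a'}}\min(\alpha_a,\alpha_{a'}).$$

We use the weights and the kernel

$$\lambda_j=\big(1-|j/R|^{2s}\big)_+,\qquad \mathbf K(x-y)=\sum_j\lambda_je_j(x)e_j(y)=\sum_j\lambda_j\cos\big(2\pi j\cdot(x-y)\big).$$

Riemann sums give

$$\Lambda_1:=\sum_j\lambda_j\sim\frac{2s\,M}{2s+d},\qquad \Lambda_2:=\sum_j\lambda_j^2\sim\frac{4s\,\Lambda_1}{4s+d},\qquad \sum_j\lambda_j|j/R|^{2s}\sim\frac{d\,\Lambda_1}{4s+d}. \tag{2}$$

For $\theta\in\Theta$, the definition of $R$ gives

$$\sum_j\lambda_j\theta_j^2\ \ge\ \|\theta\|^2-\frac{|\theta|_s^2}{(2\pi R)^{2s}}\ \ge\ \frac{4s}{4s+d}\|\theta\|^2. \tag{3}$$

The function $\mathbf K^2/\Lambda_2$ is a probability density on the torus. Its Fourier coefficient at any fixed $i$ is $\sum_j\lambda_j\lambda_{j+i}/\Lambda_2$, which tends to $1$. By Parseval's identity and dominated convergence,

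$$\frac1{\Lambda_2}\iint F_n(x)F_n(y)\mathbf K(x-y)^2\,dx\,dy\to\|F\|^2\quad\text{whenever }F_n\to F\text{ in }L^2. \tag{4}$$

**Lemma 1**
Let $(A_1)$ and $(A_2)$ hold. Then $J$ is continuous and positive. Uniformly for $\mu$ in a compact set and $|h|,|h'|\le1$,

$$\mathbb E_{\mu+h}\ell_\mu=J(\mu)h+O(h^2),\qquad \mathbb E_{\mu+h}\ell_\mu^2=J(\mu)+O(|h|),\qquad \mathbb E_{\mu+h}\ell_\mu^4=O(1), \tag{5}$$

$$\int\frac{r_{\mu+h}\,r_{\mu+h'}}{r_\mu}=1+J(\mu)hh'+B(\mu)hh'(h+h')+O(h^4+h'^4), \tag{6}$$

where $B$ is locally bounded.

*Proof*
Let $U=-\varphi'/\varphi$. Integrating the inequality $\varphi(y-h)\ge\varphi(y)e^{hU(y)-Ch^2}$ gives $\mathbb Ee^{hU(\varepsilon)}\le e^{Ch^2}$ for every real $h$. In particular, $\varphi',\varphi'',\varphi'''$ are integrable. The mass of the atom is therefore $C^3$ in $\mu$. It is either identically zero, in which case we discard it, or everywhere positive.

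Hence, locally in $\mu$, the second and third derivatives of $\log r_\mu$ are bounded uniformly in the observation, and each exponential moment of $|\ell_\mu|$ is bounded. With $\kappa_\mu=(\ell_\mu^2+\partial_\mu\ell_\mu)/2$, Taylor's formula gives

$$r_{\mu+h}/r_\mu-1=h\ell_\mu+h^2\kappa_\mu+O\big(|h|^3e^{2|\ell_\mu|}\big).$$

Both $\ell_\mu$ and the left side have mean zero under $r_\mu$. Multiplying by powers of $\ell_\mu$ and integrating gives (5). Multiplying two such expansions gives (6), with $B(\mu)=\mathbb E_\mu[\ell_\mu\kappa_\mu]$.

Continuity of $J$ follows from (5) and $|\ell_{\mu+h}-\ell_\mu|\le C|h|$. Positivity follows from $\psi>0$ and $\varphi'\not\equiv0$. □

We shall use three published results.

**(R1)** [14, Theorem 8.3.23]. Let $\nu_m$ be the empirical law of $m$ independent draws from $\nu$, and let $\mathcal A$ be a countable class of VC dimension at most $v$. Then $\mathbb E\sup_{A\in\mathcal A}|\nu_m(A)-\nu(A)|\le C_0\sqrt{v/m}$, with $C_0$ universal.

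**(R2)** [6, Theorem 1]. For each $n$, let $O_1,\dots,O_n$ be i.i.d. and let $H$ be a symmetric kernel with $\mathbb E[H(O_1,O_2)\mid O_1]=0$. Put $\Gamma(o,o')=\mathbb E[H(O_1,o)H(O_1,o')]$. If $\mathbb E\Gamma^2+n^{-1}\mathbb EH^4=o((\mathbb EH^2)^2)$, then $\sum_{i\ne i'}H(O_i,O_{i'})/(n\sqrt{2\mathbb EH^2})$ converges in law to $\mathcal N(0,1)$.

**(R3)** [13, Theorem 1.1]. Let $W$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $b$. Then $\mathbb P[\|W\|\ge x]\le k2^{-x/b}$ for $x\ge6\|\mathbb EW\|$.

## 3. Main results

We write $P_g$ for the law of a record with regression function $p_0+g$.

### 3.1. Mean, variance and asymptotic normality of the distance score

For one record, define

$$V_i=\frac{\ell_{p_0(X_i)}(\delta_i,Y_i)}{w(X_i)},\qquad Z=\frac1{n\sqrt{2D\Lambda_2}}\sum_{i\ne i'}V_iV_{i'}\mathbf K(X_i-X_{i'}). \tag{7}$$

Up to normalization, $Z$ estimates a smoothed squared distance between the participant's regression function and $p_0$. For Gaussian noise and constant $\psi$, $V_i$ is the inverse-propensity residual $\delta_i(Y_i-p_0(X_i))/(\psi f(X_i))$.

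**Proposition 1**
Let $(A_1)$–$(A_3)$ hold, fix $t\in\mathbb R$, and put $u(\theta)=n\sum_j\lambda_j\theta_j^2/\sqrt{2D\Lambda_2}$. Uniformly over $\theta\in\Theta$, we have $u(\theta)\ge(1-o(1))u_n$ and, under $P_{t\theta}$,

$$\mathbb E[Z]=(t^2+o(1))u(\theta),\qquad Var[Z]\le C(1+u(\theta)).$$

Along any sequence in $\Theta$ for which $u(\theta)$ is bounded, $Z-t^2u(\theta)$ converges in law to $\mathcal N(0,1)$.

*Proof*
The first assertion follows from (2) and (3). Let $\vartheta(x)=f(x)\mathbb E[V\mid X=x]$. By (5) and $\|\theta\|_\infty\to0$,

$$\|\vartheta-t\theta\|=o(\|\theta\|),\qquad f(x)\mathbb E[V^2\mid X=x]=\frac{1+o(1)}{w(x)},\qquad \mathbb E[V^4\mid X]\le C. \tag{8}$$

The kernel $H=V_1V_2\mathbf K(X_1-X_2)$ has mean $\sum_j\lambda_j\vartheta_j^2$. Together with (3) and (8), this gives the formula for $\mathbb E[Z]$.

The conditional mean of $H$ given the first observation is $V_1(\mathbf K*\vartheta)(X_1)$, whose second moment is at most $C\|\theta\|^2$. The linear term in the Hoeffding decomposition of $Z$ therefore has variance at most

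$$Cn\|\theta\|^2/M\le Cu(\theta)/\sqrt M.$$

Let $\widetilde H$ be the degenerate part of $H$. By (4) and (8), $\mathbb E\widetilde H^2\sim\mathbb EH^2\sim D\Lambda_2$. The degenerate term of $Z$ thus has variance tending to $1$, which proves the variance bound.

It remains to check (R2) for $\widetilde H$. First,

$$\mathbb E\widetilde H^4\le C\int\mathbf K^4\le C\Lambda_1^2\Lambda_2\le CM^3=o(nM^2).$$

Second, for any square integrable function $\chi$ of one observation,

$$0\le\mathbb E[H\chi_1\chi_2]=\sum_j\lambda_j\big(\mathbb E[V\chi\,e_j(X)]\big)^2\le\big\|f\,\mathbb E[V\chi\mid X=\cdot\,]\big\|^2\le C\,\mathbb E\chi^2.$$

The integral operator with kernel $H$ thus has bounded norm. So does its compression to centered functions, which has kernel $\widetilde H$. Since $\Gamma$ is the kernel of the square of this compression, $\mathbb E\Gamma^2\le C\,\mathbb E\widetilde H^2=o(M^2)$. □

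### 3.2. A least favorable prior

Let $b$ be the Fejér mean of $1/w$ of order $\lfloor\sqrt R\rfloor$ in each coordinate. It is uniformly bounded, its frequencies are $O(\sqrt R)$, and $b\to1/w$ in $L^2$.

For $0\le\eta\le1/2$, define $\lambda'_j$, $\Lambda_1'$ and $\mathbf K'$ as before, with $R$ replaced by $(1-\eta)^{1/(2s)}R$. With independent standard normal variables $\xi_j$, put

$$\theta=\tau\,b\sum_j\sqrt{\lambda'_j}\,\xi_je_j,\qquad \tau^2=\frac{(1+\eta)\rho^2}{\Lambda_1'\|b\|^2}\asymp\frac{\rho^2}M. \tag{9}$$

The random sum in (9) is a stationary process. Hence $\mathbb E\|\theta\|^2=(1+\eta)\rho^2$. If $\widehat b(i)$ denotes the complex Fourier coefficients of $b$, then (2) gives

$$\mathbb E|\theta|_s^2=\tau^2\sum_{i,j}|\widehat b(i)|^2\lambda'_j(2\pi|i+j|)^{2s}=(1-\eta^2+o(1))L^2.$$

Both $\|\theta\|^2/\rho^2$ and $|\theta|_s^2$ are non-negative quadratic forms in $\xi$, with bounded trace and operator norm $O(1/M)$. Their variances are therefore $O(1/M)$. These estimates are uniform in $\eta$.

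By Bernstein's inequality for trigonometric polynomials, $\|\theta\|_\infty$ is at most twice the maximum of $|\theta|$ over a grid of $O(M)$ points. Each value is centered Gaussian with variance $O(\rho^2)$. Hence $\|\theta\|_\infty\le\rho\log n$ with probability tending to one, and $\rho\log n=o(1/\log n)$ by $(A_3)$.

We may therefore fix a sequence $\eta=\eta_n$ tending to zero so slowly that the event

$$\mathcal E=\{\theta\in\Theta,\ \|\theta\|_\infty\le\rho\log n\}$$

has probability tending to one. The frequencies of $\theta$ have length at most $R+O(\sqrt R)$, so the first inequality in (3) is an equality up to $o(\|\theta\|^2)$. Since $\|\theta\|/\rho\to1$ and $|\theta|_s\to L$ in probability,

$$u(\theta)/u_n\to1\quad\text{in probability}. \tag{10}$$

Let $\overline P_t$ be the average of $P_{t\theta}$ over this prior.

**Proposition 2**
Let $(A_1)$–$(A_3)$ hold and let $u_n\to u\in[0,\infty]$. Then

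$$\limsup_{n\to\infty}\int\max_a\big(\alpha_a\,d\overline P_{t_a}\big)\le1-\mathcal B(u).$$

*Proof*
The prior is symmetric, so $\overline P_t=\overline P_{-t}$. This settles the case $u=\infty$.

Suppose that $u<\infty$, so that $n^2\rho^4=O(M)$. Conditioning the prior on $\mathcal E$ changes $\overline P_t$ by $o(1)$ in total variation. Let $\mathcal L_t$ be the density of the conditioned mixture with respect to $P_0$. Following the method of Janson [8], we identify $\mathcal L_t$ from its second moment and the limit law of $Z$.

Let $\theta'$ be an independent copy of $\theta$, with corresponding event $\mathcal E'$. Put

$$W=n\int w\theta\theta',\qquad A=n\int fB(p_0)\theta^2\theta',\qquad A'=n\int fB(p_0)\theta\theta'^2.$$

We have $n\rho^4\log^4n=O(Mn^{-1}\log^4n)\to0$. Thus (6) and $1+x\le e^x$ give

$$\mathbb E_0\mathcal L_t^2\le(1+o(1))\,\mathbb E\big[\mathbb 1_{\mathcal E}\mathbb 1_{\mathcal E'}\exp(t^2W+t^3A+t^3A')\big]. \tag{11}$$

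Given $\theta$, and on $\mathcal E$, the variable $A$ is centered Gaussian with variance at most

$$Cn^2\tau^2\|\theta^2\|^2=O(\rho^2\log^4n)\to0.$$

Hence $\mathbb E[\mathbb 1_{\mathcal E}e^{\beta A}]\le1+o(1)$ for each fixed real $\beta$. The same holds for $A'$ and $\mathcal E'$.

Next, $W=\xi^\top Q\xi'$ for a symmetric matrix $Q$ with $\|Q\|\le Cn\tau^2=O(M^{-1/2})$. Since $wb^2\to1/w$ in $L^2$, relations (4) for $\mathbf K'$ and (2) give

$$\operatorname{tr}Q^2=n^2\tau^4\iint(wb^2)(x)(wb^2)(y)\mathbf K'(x-y)^2\,dx\,dy\sim\frac{n^2\rho^4\Lambda_2}{D\Lambda_1^2}\sim2u_n^2.$$

Therefore $\mathbb Ee^{\beta W}=\det(I-\beta^2Q^2)^{-1/2}\to e^{\beta^2u^2}$. Apply Hölder's inequality in (11), with an exponent arbitrarily close to $1$ on $e^{t^2W}$. This yields

$$\limsup\mathbb E_0\mathcal L_t^2\le e^{t^4u^2}=\int F_t^2\,\gamma,\qquad F_t(z)=\frac{\gamma(z-t^2u)}{\gamma(z)}.$$

By Proposition 1 and (10), $Z$ converges to $\mathcal N(0,1)$ under $P_0$, and to $\mathcal N(t^2u,1)$ under the conditioned mixture. Let $F_{t,k}=\min(F_t,k)$, which is bounded and continuous. Expanding the square gives

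$$\limsup_{n\to\infty}\mathbb E_0\big(\mathcal L_t-F_{t,k}(Z)\big)^2\le\int(F_t-F_{t,k})^2\gamma.$$

The right side tends to zero as $k\to\infty$. It follows that

$$\mathbb E_0\max_a\alpha_a\mathcal L_{t_a}\to\int\max_a(\alpha_aF_{t_a})\,\gamma=1-\mathcal B(u).\qquad\square$$

### 3.3. What a rule of small complexity can see

Proposition 2 bounds the accuracy of a classifier fixed in advance. A clustering rule, however, is fitted to many participants who share the same $\theta$, so it can adapt to $\theta$. The next proposition limits this adaptation.

Its proof represents the unknown function as an average of independent terms. Conditioning on a sum of independent terms is used in a related way for maximal correlation in [4].

**Proposition 3**
Let $(A_1)$ and $(A_2)$ hold. Let $g$ be a centered Gaussian element of a finite-dimensional space of continuous functions, and let $\overline P$ be the average of $P_g$. For a design $X_1,\dots,X_n$, let $\Sigma_X$ be the covariance matrix of $(g(X_i))_{i\le n}$ given the design. For an integer $m\ge1$, put

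$$\beta_m=\mathbb P\big[(m-1)\|\Sigma_X\|>\sigma^2\big].$$

Then, for every measurable summary $S$ and every countable class $\mathcal A$ of VC dimension at most $v$,

$$\mathbb E\sup_{A\in\mathcal A}\big|P_g(S\in A)-\overline P(S\in A)\big|\le C_0\sqrt{v/m}+2\beta_m.$$

*Proof*
Let $g_1,\dots,g_m$ be independent copies of $\sqrt m\,g$. Their average has the law of $g$, so we take $g$ to be this average. Each difference $g_k-g$ is centered Gaussian and independent of $g$, and its covariance is $m-1$ times that of $g$.

From each $g_k$ we build an artificial record, using fresh randomness. First draw a design, and call it good if $(m-1)\|\Sigma_X\|\le\sigma^2$. If it is good, draw

$$\zeta\sim\mathcal N\big(0,\ \sigma^2I-(m-1)\Sigma_X\big),$$

and otherwise set $\zeta=0$. With independent copies $\varepsilon_i'$ of $\varepsilon'$, put

$$T_i=p_0(X_i)+g_k(X_i)+\zeta_i+\varepsilon_i'.$$

Delete responses according to $\psi$, and let $S^{(k)}$ be the summary of the resulting record.

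Unconditionally, $S^{(1)},\dots,S^{(m)}$ are i.i.d., with some law $\overline\nu$. Conditionally on $g$, they have a common marginal law $\nu_g$.

Given $g$ and a good design, the vector $\big((g_k-g)(X_i)+\zeta_i\big)_i$ has law $\mathcal N(0,\sigma^2I)$. The artificial record then has exactly the conditional law of a record drawn from $P_g$. Hence $\nu_g$ is within $\beta_m$ in total variation of the law of $S$ under $P_g$. By averaging, $\overline\nu$ is within $\beta_m$ of the law of $S$ under $\overline P$.

Finally,

$$\nu_g(A)-\overline\nu(A)=\mathbb E\Big[\frac1m\sum_{k=1}^m\mathbb 1_A(S^{(k)})-\overline\nu(A)\ \Big|\ g\Big].$$

Jensen's inequality and (R1) give $\mathbb E\sup_A|\nu_g(A)-\overline\nu(A)|\le C_0\sqrt{v/m}$. □

### 3.4. The exact asymptotic risk

The *distance procedure* computes the score $Z_l$ in (7) for each participant and sets

$$\widehat u=\Big(\frac{N^{-1}\sum_lZ_l}{\sum_a\alpha_at_a^2}\Big)_+.$$

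It assigns participant $l$ to the first index $a$ maximizing $\alpha_a\gamma(Z_l-\widehat ut_a^2)$. This is an affine rule on one score, so it has complexity $2$.

**Theorem 1**
Let $(A_1)$–$(A_3)$ hold and let $u_n\to u\in[0,\infty]$.

1. If $v=o(q_n^*)$ and $v=o(N)$, then every sequence of summary procedures of complexity $v$ satisfies
$$\liminf_{n\to\infty}\mathcal R\ge\mathcal B(u).$$
This remains true if $\widehat h$ is chosen with knowledge of $\theta$ and of all the labels.

2. The distance procedure satisfies $\limsup_{n\to\infty}\mathcal R\le\mathcal B(u)$.

*Proof*
*Part 1.* Draw $\theta$ from the prior (9). We first apply Proposition 3 to $g=t_a\theta$.

Let $\Phi=(e_j)_{|j|\le R}$. This vector has $M'\sim M$ coordinates and satisfies $|\Phi(x)|^2=M'$ and $\mathbb E[\Phi(X)\Phi(X)^\top]\preceq\|f\|_\infty I$. By (R3) and $(A_3)$, with probability tending to one,

$$\|\Sigma_X\|\le C\tau^2\Big\|\sum_i\Phi(X_i)\Phi(X_i)^\top\Big\|\le\frac{C_1}{q_n^*}$$

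for some constant $C_1$. The choice $m=1+\lfloor\sigma^2q_n^*/C_1\rfloor$ therefore gives $\beta_m\to0$ and $v/m\to0$.

Condition on the seed; the bounds below do not depend on it. For $h\in\mathcal H$ and a permutation $\varsigma$, consider the three quantities

$$\frac1N\#\{l:h(S_l)=\varsigma(z_l)\},\qquad \sum_a\alpha_aP_{t_a\theta}\big(h(S)=\varsigma(a)\big),\qquad \sum_a\alpha_a\overline P_{t_a}\big(h(S)=\varsigma(a)\big).$$

Apply (R1), given $\theta$ and for each $a$, to the pairs $(z_l,S_l)$. The expected supremum over $(h,\varsigma)$ of the difference between the first two quantities is then at most $GC_0\sqrt{v/N}$. By Proposition 3, the expected supremum of the difference between the last two is at most $C_0\sqrt{v/m}+o(1)$. By Proposition 2, the third quantity is at most $1-\mathcal B(u)+o(1)$, uniformly in $(h,\varsigma)$.

Thus even the best pair $(h,\varsigma)$ has average error at least $\mathcal B(u)-o(1)$. The prior gives probability $1-o(1)$ to $\Theta$, which proves the lower bound.

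*Part 2.* Take any sequence $\theta\in\Theta$. By Proposition 1, we may pass to a subsequence along which $u(\theta)\to u'\in[u,\infty]$.

Suppose that $u'<\infty$. Then $\widehat u\to u'$ in probability, by Chebyshev's inequality. By Proposition 1 and (R1), uniformly over intervals $I$,

$$\frac1N\#\{l:z_l=a,\ Z_l\in I\}=\alpha_a\int_I\gamma(z-\widehat ut_a^2)\,dz+o_P(1).$$

The cells of our rule are intervals, and it is the Bayes rule for the model on the right. Its error is therefore at most $\mathcal B(\widehat u)+o_P(1)$, which tends to $\mathcal B(u')\le\mathcal B(u)$.

Suppose that $u'=\infty$. Then $\widehat u/u(\theta)\to1$ and $Z_l/u(\theta)-t_{z_l}^2\to0$ in probability. With probability tending to one, participant $l$ is assigned to the first index of largest $\alpha_a$ among those with $t_a^2=t_{z_l}^2$. The expected error is at most $\mathcal B(\infty)+o(1)\le\mathcal B(u)+o(1)$. □

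**Corollary 1**
Let $(A_1)$–$(A_3)$ hold, with two groups of equal probability. If $v=o(N)$ and $\rho=o\big((nv)^{-s/(2s+d)}\big)$, then $\mathcal R\to1/2$ for every sequence of summary procedures of complexity $v$.

*Proof*
Here $t_1=-t_2$, so $\mathcal B\equiv1/2$. The condition on $\rho$ says that $v=o(q_n^*)$. Apply Theorem 1 along subsequences on which $u_n$ converges, and note that $\mathcal R\le1/2$ always. □

## 4. Selection of the number of scores

We now show that the order $q_n^*$ in Theorem 1 cannot be increased. Let $\zeta=(\zeta_{kj})$, $k\le q$, $|j|\le R$, be a matrix of independent standard normal variables shared by all participants. Define

$$g_k=\Lambda_1^{-1/2}\sum_j\sqrt{\lambda_j}\,\zeta_{kj}e_j,\qquad \mathbf g=(g_1,\dots,g_q)^\top,\qquad S=\frac1{\sqrt n}\sum_{i=1}^nV_i\,\mathbf g(X_i). \tag{12}$$

Up to scale, $S$ can be computed by a stochastic approximation recursion with stepsize $1/i$. By k-means we mean a global minimizer of the within-cluster sum of squares with $G$ centers.

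**Theorem 2**
Let $(A_1)$–$(A_3)$ hold. If $q/q_n^*\to\infty$, $q\le M$ and $q^2=o(N)$, then k-means applied to the scores (12) satisfies $\mathcal R\to0$.

*Proof*
All estimates are uniform over $\Theta$. Let $\vartheta_a$ be the function $\vartheta$ in (8) for $t=t_a$. Given $\zeta$, the mean score in group $a$ is $\mu_a=\sqrt n\int\mathbf g\,\vartheta_a$.

For $a\ne a'$, the coordinates of $\mu_a-\mu_{a'}$ are independent centered Gaussians. By (3) and (8), their common variance is

$$\frac n{\Lambda_1}\sum_j\lambda_j(\vartheta_a-\vartheta_{a'})_j^2\ge\frac1{Cq_n^*}.$$

Consequently $\Delta=\min_{a\ne a'}|\mu_a-\mu_{a'}|$ tends to infinity in probability.

Since $q\le M$, the standard bound for Gaussian matrices [14, Theorem 4.4.5] gives $\|\zeta\|\le C\sqrt M$ with probability tending to one. Fix such a $\zeta$. Then $\int\mathbf g\mathbf g^\top\preceq CI$ and $\|g_k\|_\infty^2\le M'\|g_k\|^2\le CM$.

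Let $\Xi$ be the matrix with rows $\Xi_l=S_l-\mu_{z_l}$. These rows are i.i.d. By (8), their covariance is at most $CI$, and each coordinate has fourth moment at most $C(1+M/n)\le C$. Hence, in Frobenius norm,

$$\mathbb E\big\|N^{-1}\Xi^\top\Xi-Cov(\Xi_1)\big\|_F^2\le N^{-1}\mathbb E|\Xi_1|^4\le Cq^2/N\to0.$$

Thus $\|\Xi\|^2\le CN$ with probability tending to one.

We conclude with a standard argument for k-means (see, e.g., [10]). Let $U$ have rows $\mu_{z_l}$, and let $\widehat U$ have the fitted centers of the participants as rows. The matrix $\widehat U-U$ has rank at most $2G$, so optimality of $\widehat U$ gives

$$\|\widehat U-U\|_F^2\le2\langle\Xi,\widehat U-U\rangle\le2\sqrt{2G}\,\|\Xi\|\,\|\widehat U-U\|_F.$$

Therefore all but $CN/\Delta^2=o_P(N)$ participants have a fitted center at distance less than $\Delta/2$ from their group mean.

With probability tending to one, every group contains such a participant. Each of the $G$ disjoint open balls of radius $\Delta/2$ around the $\mu_a$ then contains exactly one fitted center. All these participants are therefore correctly classified, up to a permutation. □

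**Corollary 2**
Let $(A_1)$–$(A_3)$ hold, with $q\le M$ and $q^2=o(N)$. Consider procedures made of $q$ arbitrary scores and an affine rule. Put

$$\rho_n^*=\begin{cases}(nq)^{-s/(2s+d)}&\text{if }t_a=-t_{a'}\text{ for some }a\ne a',\\[2pt] \min\big\{(nq)^{-s/(2s+d)},\ n^{-2s/(4s+d)}\big\}&\text{otherwise.}\end{cases}$$

If $\rho/\rho_n^*\to\infty$, some such procedure has $\mathcal R\to0$. If $\rho/\rho_n^*\to0$, every such procedure has $\liminf\mathcal R>0$.

*Proof*
We have $q/q_n^*\asymp nq\rho^{2+d/s}$ and $u_n\asymp n\rho^{2+d/(2s)}$. Moreover, $\mathcal B(0)>0$ always, and $\mathcal B(\infty)>0$ exactly in the first case. The negative statement follows from Theorem 1 along subsequences.

For the positive statement, use the scores (12) in the first case. In the second case, use the distance procedure when $u_n\ge q/q_n^*$, and the scores (12) otherwise. □

## 5. Application to handwritten word production

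The application in [11] has $d=4$ covariates, and its theory uses two derivatives, so we take $s=2$. Its Algorithm 2 applies k-means to one score computed from each individual fit. With $\psi$ known, it is a summary procedure of complexity $2$. Within model (1) and under $(A_1)$–$(A_3)$, we obtain three conclusions.

First, suppose the groups lie at different distances from the reference. The critical separation for one score is then $\rho\asymp n^{-1/3}$. It is attained by (7) with bandwidth $1/R\asymp n^{-1/6}$, which is smaller than the bandwidth of order $n^{-1/8}$ selected in [11] for estimation.

Second, at this separation $q_n^*\asymp n^{1/3}$. Running k-means on $o(\min(n^{1/3},N))$ individual indices cannot improve on the limiting risk of the distance procedure, even by a constant factor. This covers quantiles, fitted ex-Gaussian parameters and values of any individual regression estimator. Missing responses affect the limiting risk only through $D$. For Gaussian noise and constant $\psi$, we have $D=\sigma^4\psi^{-2}\int f^{-2}$.

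Third, suppose two groups lie on opposite sides of the reference at the same distance. For a fixed number of scores and an affine rule, the critical squared separation is then $n^{-4/(d+4)}=n^{-1/2}$. This is exactly the order of the estimation error in [11], and no change of estimator or score lowers it.

These statements are asymptotic and assume covariates drawn independently for each participant. They do not decide whether the three clusters reported in [11] are real.

## 6. Conclusion

In the local model (1), classification from individual summaries has an exact limit. When the complexity of the final rule is small compared with $q_n^*$ and $N$, no summary improves on the limiting minimax risk of one kernel distance to the reference. When the number of scores is large compared with $q_n^*$, random linear scores recover the groups under the conditions of Theorem 2.

We have not determined the limiting risk when the number of scores is of exact order $q_n^*$. It also remains open whether $\mathcal B(u)$ can be attained when the propensity score, the noise law and the reference must be estimated.
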